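\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\title{How Many Candidates Must Withdraw?\\ Tight Exponents for Copeland Candidacy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study elections in which each of $m$ potential candidates decides whether to run, and ranks herself first among the possible winners. Lang, Maudet, Polukarov and Cohen-Hadria proved that the Copeland rule, with an odd number of voters and a fixed tie-breaking priority, always admits a pure Nash equilibrium. In their equilibrium up to $(m-1)/2$ candidates withdraw. We determine, in the same model, how far this number can be reduced. If the equilibrium must elect the candidate who wins when everybody runs, then $\Theta(\sqrt m)$ withdrawals are always sufficient and sometimes necessary. If any equilibrium is acceptable, the answer is $m^{\theta+o(1)}$, where $\theta=(3-\sqrt5)/2\approx0.382$ is the inverse square of the golden ratio. The upper bounds hold for every odd number of voters. In the lower bounds the number of voters grows with $m$.
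\end{abstract}

\section{Introduction}

A candidate who cannot win an election may still decide who does, by staying out of it. Dutta, Jackson and Le Breton \cite{DJL01} showed that this incentive is unavoidable: under every unanimous and non-dictatorial voting procedure, there are preferences for which full participation is not a Nash equilibrium. Their theorem says that somebody may have to withdraw. It does not say whether stability costs one candidate or a constant fraction of the field.

This question needs a rule for which equilibria exist, and few common rules have that guarantee. Dutta et al.\ \cite{DJL02} established it for sophisticated voting by successive elimination. Lang, Maudet, Polukarov and Cohen-Hadria \cite{LMPC13} refuted it for plurality, Borda, STV, maximin, the uncovered set and the top cycle, and proved it for Copeland with an odd number of voters. Their Copeland equilibrium is \emph{genuine}, in the terminology of the journal version \cite{LMPC25}: it elects the candidate who wins when everybody runs. It is obtained by withdrawing everyone who beats that candidate, which can mean $(m-1)/2$ of the $m$ candidates. To our knowledge, this is the best bound on the number of withdrawals so far, and no lower bound growing with $m$ was known.

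Other work has added strategic voters \cite{BC15}, dynamics \cite{POR15} or a cost of running \cite{OEPR15}, or has tied the candidates' preferences to the clone structure of the profile \cite{BCR25}. On the technical side, the closest topic is control by deleting candidates, which Faliszewski et al.\ \cite{FHHR09} relate to covering problems in the case of Copeland. There a prescribed candidate has to win one election. In an equilibrium, the outcome must also withstand every further profitable withdrawal or return.

We find the worst-case number of withdrawals under Copeland, up to a constant factor for genuine equilibria and up to a factor $m^{o(1)}$ for arbitrary ones. The first is $\Theta(\sqrt m)$. The second is
\[
m^{\theta+o(1)},\qquad \theta=\frac{3-\sqrt5}{2}=0.3819\ldots
\]
So almost all candidates can always run, but polynomially many may have to stay out, and allowing the winner to change saves a polynomial factor. For the second result we build games with exponents $\frac13,\frac38,\frac8{21},\dots$, and prove upper bounds with exponents arbitrarily close to $\frac25,\frac5{13},\frac{13}{34},\dots$. Both sequences converge to $\theta$.

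Section~\ref{sec:model} gives the model. Section~\ref{sec:genuine} treats genuine equilibria. Section~\ref{sec:lower} constructs games in which every equilibrium has many withdrawals, and Section~\ref{sec:upper} proves the matching upper bound. Section~\ref{sec:concl} lists open questions.

\section{Model and preliminaries}\label{sec:model}

\subsection{The Copeland rule}

Let $X$ be a set of $m$ potential candidates. An odd number of sincere voters rank them, so the majority relation is a tournament on $X$. Every tournament arises in this way: McGarvey's construction \cite{McG53} realizes it with all margins equal to $2$, and one further voter changes no majority. We therefore specify only the tournament.

Let $D(x)$ be the set of candidates that $x$ beats, $I(x)$ the set of those who beat $x$, and $s(x)=|D(x)|$. We encode the fixed tie-breaking priority by an injection $\pi:X\to[0,1)$, larger values meaning higher priority, and put $\sigma=s+\pi$. The \emph{score} of $x$ in $Y\subseteq X$ is $s_Y(x)=|D(x)\cap Y|$. We use this notation also when $x\notin Y$. The Copeland winner of a nonempty $Y$ is the $x\in Y$ that maximizes $s_Y(x)+\pi(x)$.

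\subsection{Strategic candidacy}

We use the model of \cite{LMPC13}. Each candidate has a strict ranking of $X$ with herself first, and cares only about who wins. A \emph{state} is the set $Y$ of candidates who run. Its number of \emph{withdrawals} is $|X\setminus Y|$. A nonempty state is a \emph{Nash equilibrium} (NE) if no candidate obtains a winner she prefers by joining or leaving alone. An NE is \emph{genuine} if it has the same winner as $X$.

Let $w(m)$ be the least integer such that every Copeland candidacy game with $m$ candidates, and any odd number of voters, has an NE with at most $w(m)$ withdrawals. Define $w^*(m)$ in the same way for genuine NE. The proof in \cite{LMPC13} gives $w(m)\le w^*(m)\le(m-1)/2$.

A state is \emph{robust} if nobody except its winner can change the winner by joining or leaving alone. A robust state is an NE whatever the candidates' rankings are. Our upper bounds produce robust states, while our lower bounds apply to all NE of the relevant kind.

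\subsection{Preliminary results}

Write $\Delta(x,y)=D(x)\setminus D(y)$ and $d(x,y)=|\Delta(x,y)|$. Then
\[
d(x,z)\le d(x,y)+d(y,z),\qquad d(x,y)-d(y,x)=s(x)-s(y).
\]
For a state $Y=X\setminus W$ we have
\begin{equation}\label{eq:lead}
s_Y(x)-s_Y(y)\ \ge\ s(x)-s(y)-|W\cap\Delta(x,y)|.
\end{equation}
The following standard degree count says that few candidates can have nearly the same victories. Symmetric difference is denoted by $\oplus$.

\begin{lemma}\label{lem:ball}
Let $y\in X$, $Q\subseteq X$ and $r\ge0$. At most $4r+3$ candidates $x\in Q$ satisfy $|Q\cap(D(x)\oplus D(y))|\le r$.
\end{lemma}

\begin{proof}
Let $B$ be the set of these candidates. If $x,x'\in B\cap D(y)$ and $x'$ beats $x$, then $x'\in Q\cap\Delta(y,x)$. So the tournament on $B\cap D(y)$ has in-degrees at most $r$, and hence at most $2r+1$ vertices. In the same way, the tournament on $B\cap I(y)$ has out-degrees at most $r$. The only other possible member of $B$ is $y$. \qed
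\end{proof}

\section{The first frontier: genuine equilibria}\label{sec:genuine}

\begin{theorem}\label{thm:genuine}
For Copeland with a fixed tie-breaking priority and an odd number of voters,
\[
\lfloor\sqrt m\rfloor-2\ \le\ w^*(m)\ \le\ 2\sqrt m+\log_2m+2 .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $c$ be the winner of $X$ and $I=I(c)$, so that $|I|\le(m-1)/2$. We choose a set $W\subseteq I$ of withdrawals. Let $R$ be the set of $x\in D(c)$ that have $s(x)\ge s(c)-1$ and beat some member of $I$.

If $x\in R$ is beaten by $j$ members of $D(c)$, it beats $s(c)-1-j$ of them, and so it beats at least $j$ members of $I$. Thus any $t+1$ members of $R$ have at least $t(t+1)/2$ victories over $I$ in total, and some $z\in I$ is beaten by at least $t^2/m$ of them. Apply this repeatedly to the members of $R$ that do not yet beat anyone in $W$, each time adding $z$ to $W$. A step replaces $t$ by at most $t-t^2/m$, so it increases $1/t$ by at least $1/m$ as long as $t$ stays positive. After at most $\lceil\sqrt m\rceil$ steps, at most $\sqrt m+1$ members are left, and we treat them one by one. Now $|W|\le2\sqrt m+2$ and every member of $R$ beats someone in $W$.

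Next we apply the classical halving argument to $I$. Add to $W$ a member that beats at most half of the other members, keep only those it beats, and repeat. After at most $\log_2m$ steps, every member of $I\setminus W$ beats someone in $W$.

Let $Y=X\setminus W$. In $Y$, and after any candidate joins, $c$ has its full score and wins. If someone other than $c$ leaves, $c$ loses at most one point. Every other running candidate $x$ has $s(x)\le s(c)-2$, or has lost a point to $W$, or satisfies $D(x)\cup\{x\}\subseteq D(c)$. In each case $c$ stays ahead of $x$. So $Y$ is robust with winner $c$.

\emph{Lower bound.} Let $h=\lfloor\sqrt m\rfloor-1$, which we may assume is at least $2$. Take candidates $y_0,\dots,y_h$ and disjoint sets $P_0,\dots,P_h$ of further candidates with $|P_i|=i$. Let $P=\bigcup_iP_i$, and let $B$ be the set of remaining candidates. Since $m\ge(h+1)^2$, we have $|B|\ge|P|$. Set
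\[
D(y_i)=\{y_{i+1},\dots,y_h\}\cup P_i\cup B,
\]
and put on $B\cup P$ a tournament with out-degrees at most $|B\cup P|/2$. Every $y_i$ has score $|B|+h$ and nobody has more. Give $y_0$ the top priority, so that $y_0$ wins $X$. All other candidates rank $y_0$ last.

Suppose $y_0$ wins a state $Y$ with at most $h-2$ withdrawals. There are $1\le i<j\le h$ such that $Y$ contains $\{y_i\}\cup P_i$ and $\{y_j\}\cup P_j$. Since $\Delta(y_j,y_0)=P_j$, inequality \eqref{eq:lead} gives $s_Y(y_j)\ge s_Y(y_0)$. If $y_i$ leaves, then $y_0$ loses a point and $y_j$ does not, so $y_0$ no longer wins. Hence $Y$ is not an NE. \qed
\end{proof}

\section{The second frontier: arbitrary equilibria}\label{sec:lower}

\begin{theorem}\label{thm:main}
For Copeland with a fixed tie-breaking priority and an odd number of voters, $w(m)=m^{\theta+o(1)}$, where $\theta=(3-\sqrt5)/2$.
\end{theorem}

Let $F_0=0$, $F_1=1$, $F_2=1,\dots$ be the Fibonacci numbers, so that $F_j/F_{j+2}\to\theta$. This section proves the lower bound.

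\begin{proposition}\label{prop:lower}
Let $t\ge1$ and $b\ge2$ be integers, and let $m\ge8\cdot3^t\,b^{F_{2t+2}}$. There is a Copeland candidacy game with $m$ candidates in which every NE has at least $\frac12b^{F_{2t}}$ withdrawals.
\end{proposition}

For fixed $t$, taking $b$ as large as possible gives $w(m)=\Omega(m^{F_{2t}/F_{2t+2}})$. Hence $w(m)\ge m^{\theta-o(1)}$.

Every possible winner must now be threatened. We arrange the strong candidates on a ladder. Each is threatened by the next rung, whose members have one point less but higher priority, and have private victories that must be cancelled separately. The private sets grow along the ladder, so the ladder has to be short. Its last rung is threatened instead by the first rungs of several new ladders. These rivals have a large lead, so fewer of them are needed. The ladders thus form the rungs of a coarser ladder, and so on through $t$ scales.

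\begin{proof}
\emph{Parameters.} For $0\le c\le t+1$ put $h_c=b^{F_{2(t+1-c)}}$, and let $H=h_1$. Then $h_{t+1}=1$, and the identity $F_{j+2}+F_{j-2}=3F_j$ gives
\begin{equation}\label{eq:rec}
h_{c-1}h_{c+1}=h_c^3\qquad(1\le c\le t).
\end{equation}
Let $a_c=H/h_c$ for $1\le c\le t+1$. These are integers, with $a_1=1$, $a_{t+1}=H$, and $a_c\ge2$ for $c\ge2$. Put $N_0=1$ and, for $1\le c\le t$,
\[
L_c=2h_c/h_{c+1},\qquad N_c=(L_c+1)\,h_c\,N_{c-1}.
\]
Note that $L_ca_c=2a_{c+1}$. Since $L_c+1\le3h_c/h_{c+1}$, induction with \eqref{eq:rec} gives $N_c\le3^ch_0/h_c$. Also $h_cN_{c-1}\ge H\ge a_c$ for $1\le c\le t$.

\emph{The game.} The \emph{contenders} are the $N_t$ tuples $(j_t,i_t,\dots,j_1,i_1)$ of integers with $0\le j_c\le L_c$ and $0\le i_c<h_c$. We order them lexicographically, so that a tuple has $\sum_c(j_ch_c+i_c)N_{c-1}$ predecessors. Each contender beats all later ones.

For $1\le c\le t$ and $0\le i<h_c$, take a list $P_{c,i}$ of $N_c$ new candidates. Let $P$ be the union of these lists. For each $c$, the contender $(j_t,i_t,\dots,j_1,i_1)$ beats the first
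\[
(j_ch_c+i_c)N_{c-1}-j_ca_c
\]
members of $P_{c,i_c}$. This number lies between $0$ and $N_c$ and is nondecreasing in $j_c$. The contender loses to all other members of $P$. The tournament on $P$ is arbitrary.

So far we have used at most $3^th_0/2+\sum_{c=1}^t3^ch_0\le m_0$ candidates, where $m_0=2\cdot3^th_0$. The others form a set $B$ with $|B|\ge3m_0$. Every contender beats all of $B$, every member of $B$ beats all of $P$, and out-degrees within $B$ are at most $|B|/2$. A non-contender then has score at most $|B|/2+m_0\le|B|-H$. A contender has score
\begin{equation}\label{eq:score}
|B|+N_t-1-\sum_{c=1}^tj_ca_c ,
\end{equation}
which is at least $|B|$ because it beats all of $B$.

Later contenders have higher priority than earlier ones. Every candidate ranks herself first and the others by decreasing priority.

\emph{No equilibrium has few withdrawals.} Let $Y=X\setminus W$ with $|W|<H/2$. As $N_t\ge H$, some contender runs, so the winner is a contender $y=(j_t,i_t,\dots,j_1,i_1)$. We use the following observation.

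\begin{quote}
$(*)$ If some $x$ has $s_Y(x)\ge s_Y(y)+2$, then $Y$ is not an NE.
\end{quote}
Indeed, such an $x$ is not in $Y$. If she joins, every other score rises by at most one, and she wins.

If $j_c=L_c$ for all $c$, then by \eqref{eq:score} the first contender has score at least $s(y)+2H$, and $(*)$ applies. Otherwise let $c$ be the least index with $j_c<L_c$. For $0\le i<h_c$, obtain $x_i$ from $y$ by replacing $(j_c,i_c)$ with $(j_c+1,i)$ and setting $j_e=0$ for all $e<c$. The contender $x_i$ is later than $y$, and in every list except $P_{c,i}$ it beats no more than $y$ does. Therefore
\[
\Delta(x_i,y)\subseteq P_{c,i},\qquad s(x_i)-s(y)=\sum_{e<c}L_ea_e-a_c .
\]

\begin{itemize}
\item \emph{Case $c\ge2$.} Here $s(x_i)-s(y)\ge2a_c-a_c=a_c$. The $h_c$ lists $P_{c,i}$ are disjoint, so one of them contains fewer than $H/(2h_c)=a_c/2$ members of $W$. For this $i$, inequality \eqref{eq:lead} gives $s_Y(x_i)-s_Y(y)>a_c/2\ge1$, and $(*)$ applies.

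\item \emph{Case $c=1$.} Here $s(x_i)=s(y)-1$. Of the $H$ disjoint sets $\{x_i\}\cup P_{1,i}$, more than $H/2\ge1$ avoid $W$. Take two of them, with indices $i<i'$. By \eqref{eq:lead}, $s_Y(x_{i'})\ge s_Y(y)-1$. Let $x_i$ leave. Then $x_{i'}$ keeps its score. Every running contender earlier than $x_i$ loses a point, so it has score at most $s_Y(y)-1$, and it has lower priority than $x_{i'}$. Non-contenders also remain behind $x_{i'}$. The new winner is therefore a contender later than $x_i$, whom $x_i$ prefers to $y$. \qed
\end{itemize}
\end{proof}

\section{A matching positive result}\label{sec:upper}

Fix $0<\eta<1/4$ and an odd integer $t\ge3$. In this section we use the real parameters
\[
b=m^{(1-\eta)/F_{t+2}},\qquad k=b^{F_t}m^{\eta/2},\qquad q=k\,m^{\eta}.
\]
Since $F_{t+2}=2F_t+F_{t-1}$, we have $m=k^2b^{F_{t-1}}$.

\begin{proposition}\label{prop:upper}
For all sufficiently large $m$, every tournament on $m$ candidates, with any priority, has a robust state with at most $3q\ln m$ withdrawals.
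\end{proposition}

Taking $t$ large and $\eta$ small gives $w(m)\le m^{\theta+o(1)}$, which completes the proof of Theorem~\ref{thm:main}.

Suppose the proposition fails, and fix a sequence of counterexamples with $m\to\infty$. All objects below depend on the member of this sequence, and $m$ is assumed large. We write $A\lesssim B$ for $A\le m^{o(1)}B$. All asymptotic estimates are uniform over candidates and sets of candidates.

We first show that each of a large class of strong candidates has a well spread family of rivals. We then construct potential functions that hardly drop, on average, when we pass to such a rival, but that have fewer and fewer near-maximizers. In the end there are too few near-maximizers to contain the rivals.

\subsection{Roots and their rivals}

Let $s_{\max}$ be the largest score and $X_0=\{x:s(x)\ge s_{\max}-k-1\}$. Scores in $X_0$ differ by at most $2k$. Lemma~\ref{lem:ball}, with $Q=X$, therefore gives
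\begin{equation}\label{eq:ball}
|\{x\in X_0:d(x,y)\le r\}|=O(r)\qquad(y\in X_0,\ r\ge k).
\end{equation}

Some candidates cannot be given a safe lead, because a stronger candidate has almost all of their victories. For $x\in X_0$, if some $x'$ satisfies $\sigma(x')>\sigma(x)$ and $d(x,x')\le2$, fix one such $x'$ as the \emph{parent} of $x$. This defines a forest on $X_0$. Let $Z$ be its set of roots, $\bar x$ the root of the tree containing $x$, and $\ell(x)$ the number of steps from $x$ to $\bar x$. If $x'$ is reached from $x$ in $j$ steps, then
\begin{equation}\label{eq:path}
d(x,x')\le2j,\qquad d(x',x)\le2j+2k .
\end{equation}
Call $x$ \emph{deep} if $\ell(x)\ge4k$, and \emph{shallow} otherwise.

\begin{lemma}\label{lem:trunk}
Let $y\in X_0$, $v\in Z$ and $r\ge k$. Let $V$ be the set of $x\in X_0$ with $d(x,y)\le r$ that satisfy $\ell(x)\ge r$ or $\bar x=v$. Then $\bigl|\bigcup_{x\in V}\Delta(x,y)\bigr|=O(r)$.
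\end{lemma}

\begin{proof}
From each $x\in V$ follow parents for $\lfloor r\rfloor$ steps, stopping early if the root is reached. By \eqref{eq:path}, every vertex $u$ on these paths has $d(u,y)\le5r$. By \eqref{eq:ball} there are $O(r)$ such vertices. Let $E$ be the union of the sets $\Delta(u,\mathrm{parent}(u))$ over those that are not roots. Then $|E|=O(r)$.

Choose a maximal family of vertex-disjoint paths among these. A path that stops early contains $v$, and every other path has more than $r$ vertices. So the family has $O(1)$ members. The path of any $x\in V$ meets a chosen path, and if $u^*$ is the last vertex of the latter, then $D(x)\subseteq E\cup D(u^*)$. The union in the statement is thus covered by $E$ and $O(1)$ sets $\Delta(u^*,y)$, each of size at most $5r$. \qed
\end{proof}

The next lemma is the only place where we use the absence of a robust state. Its proof is a version of the standard greedy covering argument \cite{Lov75}.

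\begin{lemma}\label{lem:rivals}
Let $y\in Z$ with $s(y)\ge s_{\max}-k$. There is a nonempty set $U_y\subseteq X_0$ with the following properties. Let $\E_y$ and $\Pr_y$ refer to a uniformly random $x\in U_y$, and put $\delta_y=\E_y[s(x)-s(y)+2]$. Then $\delta_y\ge1$, and
\begin{enumerate}
\item[(a)] $\E_y|S\cap\Delta(x,y)|\le\delta_y(1+|S|/q)$ for every $S\subseteq X$;
\item[(b)] $|U_y|\ge q/\delta_y$;
\item[(c)] $\Pr_y[x\text{ is deep and }\bar x=v]\lesssim\delta_y/q$ for every $v\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e(x)=s(x)-s(y)+2$ and $A_x=D(x)\cap I(y)$. A \emph{rival} is a candidate $x\ne y$ with $e(x)\ge1$. Rivals lie in $X_0$ and have $e(x)\le k+2$. Since $A_x\subseteq\Delta(x,y)\subseteq A_x\cup\{y\}$,
\[
|A_x|\ge d(x,y)-1=d(y,x)+e(x)-3 .
\]
Call a rival \emph{exceptional} if $|A_x|<e(x)$. In that case $d(y,x)\le2$. As $y$ is a root, it follows that $\sigma(x)<\sigma(y)$, and so $d(x,y)\le2$. By Lemma~\ref{lem:ball} there are $O(1)$ exceptional rivals.

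We build a set $W\subseteq I(y)$. Initially it consists of the exceptional rivals in $I(y)$, the sets $A_x$ of all exceptional rivals, and the sets $A_x$ of all deep rivals with $d(x,y)\le4k$. By Lemma~\ref{lem:trunk} with $r=4k$, these are $O(k)$ candidates.

The \emph{deficit} of a non-exceptional rival $x$ is $\max\{0,e(x)-|A_x\cap W|\}$. Let $R$ be the sum of the deficits, and $U$ the set of rivals with positive deficit. As long as $R>0$ and some $z\in I(y)\setminus W$ is beaten by at least $R/q$ members of $U$, add $z$ to $W$ and update $R$ and $U$. Initially $R\le m^2$, and each step multiplies $R$ by at most $1-1/q$. So the procedure stops with $|W|\le3q\ln m$.

Suppose it stops with $R=0$. We check that $Y=X\setminus W$ is robust with winner $y$. We have $s_Y(y)=s(y)$. Every $x\ne y$ that is not an exceptional rival has $s_Y(x)\le s(y)-2$, so it stays behind $y$ after any single move by a candidate other than $y$. An exceptional rival $x$ is behind $y$ whenever $y$ has its full score, which is so in $Y$ and after a candidate joins. After a candidate leaves, $x$ can be running only if $x\in D(y)$. Since $A_x\subseteq W$, candidate $y$ then beats $x$ and every running candidate that $x$ beats, and is again ahead. So $Y$ is robust, contrary to our assumption.

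Hence the procedure stops with $R>0$. Let $U_y$ be the final set $U$. Clearly $\delta_y\ge1$. Deficits are at most $e(x)$, so the stopping condition gives
\begin{equation}\label{eq:spread}
\Pr\nolimits_y[z\in A_x]\le\frac{R}{q|U_y|}\le\frac{\delta_y}{q}\qquad(z\in I(y)\setminus W).
\end{equation}
For $x\in U_y$ we have $|A_x\cap W|\le e(x)-1$, so at most $e(x)$ members of $\Delta(x,y)$ lie outside $A_x\setminus W$. With \eqref{eq:spread} this gives (a). Each $x\in U_y$ has $A_x\setminus W\neq\emptyset$, and applying \eqref{eq:spread} to a member of this set gives (b).

For (c), note that a deep $x\in U_y$ has $d(x,y)>4k$, by the initial choice of $W$. So $r/2<d(x,y)\le r$ for one of the $O(\log m)$ values $r=8k,16k,\dots$. Fix $r$ and $v$, and let $S$ be the union in Lemma~\ref{lem:trunk}. If $\bar x=v$ and $r/2<d(x,y)\le r$, then $A_x\setminus W$ is a subset of $S$ of size at least $r/2-k-2\ge r/4$. By \eqref{eq:spread} and Markov's inequality, this has probability at most $4\delta_y|S|/(qr)=O(\delta_y/q)$. Summing over $r$ gives (c). \qed
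\end{proof}

\subsection{Traps}

List the vertices of each tree in order of nondecreasing $\ell$. For $K\subseteq Z$ and $r\ge1$, let $K[r]$ consist of the first $\lceil r\rceil$ vertices of every tree rooted in $K$, or the whole tree if it is smaller. Every $x\in K[r]$ has $\ell(x)<r$, and $|K[r']|\le\lceil r'/r\rceil\,|K[r]|$.

\begin{definition}
Let $1\le T\le k$ and $n\ge kT$. A function $\Phi:Z\to\mathbb R$ is an \emph{$(n,T)$-trap} if its \emph{window} $K=\{v\in Z:\Phi(v)\ge\max\Phi-T\}$ satisfies:
\begin{enumerate}
\item[(T1)] $s(y)\ge s_{\max}-k$ for all $y\in K$;
\item[(T2)] $\E_y\Phi(\bar x)-\Phi(y)\ge(1-o(1))\delta_y-m^{o(1)}$ for all $y\in K$;
\item[(T3)] $|K[n]|\lesssim n$.
\end{enumerate}
\end{definition}

Since $s(\bar x)\ge s(x)$, the score function $s$ is an $(m,k)$-trap. On the other hand, traps cannot be too small.

\begin{lemma}\label{lem:end}
There is no $(kT,T)$-trap with $T=m^{\eta/2}$.
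\end{lemma}

\begin{proof}
Let $y$ maximize such a trap $\Phi$. The random variable $\Phi(y)-\Phi(\bar x)$ is nonnegative, so (T2) shows that $\delta_y\lesssim1$ and that its mean is at most $m^{o(1)}$. By Markov's inequality, $\Pr_y[\bar x\notin K]\lesssim1/T$.

By \eqref{eq:ball} and \eqref{eq:path}, each tree has $O(k)$ shallow vertices. So the number of shallow $x$ with $\bar x\in K$ is $O(|K[k]|)\lesssim kT$. Also $|K|\lesssim kT$. Parts (b) and (c) of Lemma~\ref{lem:rivals} now give $\Pr_y[\bar x\in K]\lesssim kT/q=m^{-\eta/2}$. Two complementary events thus both have probability $o(1)$, a contradiction. \qed
\end{proof}

We shall shrink traps by subtracting penalties, using the following lemma.

\begin{lemma}\label{lem:penalty}
Let $\Phi$ be an $(n,T)$-trap with window $K$ and maximum $M$. Suppose $g:X_0\to[0,\infty)$ satisfies:
\begin{enumerate}
\item[(P1)] $\E_yg(x)\le g(y)+o(\delta_y)$ for all $y\in K$;
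\item[(P2)] $g(x')-g(x)\le\varepsilon\,d(x',x)$ for all $x,x'\in X_0$, where $0\le\varepsilon\lesssim\min\{1/k,\,k/n\}$;
\item[(P3)] $M':=\max_Z(\Phi-g)\ge M-T/4$.
\end{enumerate}
Let $1\le\tau\le T/2$ and $K'=\{v\in Z:\Phi(v)-g(v)\ge M'-\tau\}$. Then $K'\subseteq K$. If moreover $n'\ge k\tau$ and $|K'[n']|\lesssim n'$, there is an $(n',\tau)$-trap.
\end{lemma}

\begin{proof}
Let $\hat g=\min\{g,T\}$ on $K$ and $\hat g=0$ on $Z\setminus K$, and put $\Phi'=\Phi-\hat g$. If $v\in K$ and $g(v)<T$, then $\Phi'(v)=\Phi(v)-g(v)$. Otherwise both of these numbers are at most $M-T<M'-\tau$. So $\Phi'$ has maximum $M'$, its window of depth $\tau$ is $K'\subseteq K$, and $\hat g=g$ on $K'$. Only (T2) remains to be checked.

Let $y\in K'$. By (P2) and \eqref{eq:path}, $\hat g(\bar x)\le g(x)+\xi(x)$, where
\[
\xi(x)=\min\{T,\ \varepsilon(2\ell(x)+2k)\}\ \text{ if }\bar x\in K,\qquad \xi(x)=0\ \text{ otherwise.}
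\]
If $x$ is shallow, then $\xi(x)\le10\varepsilon k\lesssim1$. If $x$ is deep with root $v\in K$, then, as $T\le k$,
\[
\xi(x)\lesssim\frac kn\min\{n,\ell(x)\}\le\frac kn\,\bigl|\{v\}[n]\bigr| .
\]
By Lemma~\ref{lem:rivals}(c), the contribution of deep vertices to $\E_y\xi(x)$ is therefore
\[
\lesssim\frac{\delta_y}{q}\cdot\frac kn\,|K[n]|\lesssim\delta_y\,m^{-\eta}.
\]
With (P1) we obtain $\E_y\hat g(\bar x)\le\hat g(y)+o(\delta_y)+m^{o(1)}$. So (T2) passes from $\Phi$ to $\Phi'$. \qed
\end{proof}

\subsection{Two ways to shrink a trap}

The first way reduces both parameters in proportion.

\begin{lemma}\label{lem:first}
If there is an $(n,T)$-trap and $1\le\tau\le T$, then there is an $(n\tau/T,\tau)$-trap.
\end{lemma}

\begin{proof}
Let $\Phi$ be the trap, $K$ its window, and $n'=n\tau/T\ge k\tau$. If $\tau>T/2$, then $\Phi$ itself will do. Otherwise put $Q=K[n]$ and $\varepsilon=T/(2\max\{n,|Q|\})$. Then
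\[
T/n\lesssim\varepsilon\le T/n\le\min\{1/k,\,k/n\}.
\]
Let $z$ maximize $\Phi(v)-\frac\varepsilon2|Q\cap D(v)|$ over $v\in Z$, and define $g(x)=\varepsilon|Q\cap\Delta(x,z)|$.

We have $g(x)-g(y)\le\varepsilon|Q\cap\Delta(x,y)|$ for all $x,y$. This gives (P2). With Lemma~\ref{lem:rivals}(a) it also gives (P1), because $\varepsilon+\varepsilon|Q|/q\le1/k+k/q=o(1)$. Condition (P3) holds since $g(z)=0$ and $\varepsilon|Q|/2\le T/4$. By the choice of $z$, every $v\in Z$ satisfies
\[
\Phi(v)-g(v)\le\Phi(z)-\frac\varepsilon2\,|Q\cap(D(v)\oplus D(z))| .
\]
So every $v$ in the set $K'$ of Lemma~\ref{lem:penalty} has $|Q\cap(D(v)\oplus D(z))|\le2\tau/\varepsilon\lesssim n'$. Every $x\in K'[n']$ lies in $Q$, and by \eqref{eq:path} it has $|D(x)\oplus D(\bar x)|\le4n'+2k\le6n'$. Lemma~\ref{lem:ball}, centered at $z$, gives $|K'[n']|\lesssim n'$, and Lemma~\ref{lem:penalty} applies. \qed
\end{proof}

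The second way lowers the ratio of the parameters from $n/T$ to $n/k$. It penalizes candidates that have many members of $K[n]$ nearby. We can afford this because a random rival is unlikely to come much closer to any given candidate.

\begin{lemma}\label{lem:second}
Suppose there is an $(n,T)$-trap, where $k^2\le n\le m/4$, $T\ge m^{\eta/2}$ and $T':=nT/m\ge1$. Then there is an $(nT'/k,\,T')$-trap.
\end{lemma}

\begin{proof}
Let $\Phi$ be the trap, $K$ its window and $Q=K[n]$. Put $r=nT/k$, so that $kT\le r\le n$. Let $J=\lceil\sqrt{\ln m}\rceil$ and $r_j=10^{-j}r/\ln m$ for $1\le j\le J$. Then $r\lesssim r_j$, and in particular $r_j\ge k\,m^{\eta/2-o(1)}$. For $u\in Q$ and $x\in X_0$ define
\[
\kappa_j(u,x)=\max\Bigl\{0,\,1-\frac{d(u,x)}{r_j}\Bigr\},\qquad f_j(x)=\frac kn\sum_{u\in Q}\kappa_j(u,x).
\]
We have $f_1\ge f_2\ge\dots\ge0$. By \eqref{eq:ball}, $f_j=O(kr_j/n)$, so $f_1+\dots+f_J\le T/4$.

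\smallskip
\emph{Step 1: each $f_j$ satisfies (P1) and (P2).} Let $y\in K$, $u\in Q$ and $S=\Delta(u,y)$. Since $d(u,x)\ge|S|-|S\cap\Delta(x,y)|$,
\begin{equation}\label{eq:k1}
\kappa_j(u,x)-\kappa_j(u,y)\le\frac{|S\cap\Delta(x,y)|}{\max\{|S|,r_j\}} .
\end{equation}
This is immediate if $|S|\le r_j$. If $|S|>r_j$, it follows from $\kappa_j(u,x)\le\max\{0,1-d(u,x)/|S|\}$. By Lemma~\ref{lem:rivals}(a),
\[
\E_yf_j(x)-f_j(y)\le\frac kn\,|Q|\,\delta_y\Bigl(\frac1{r_j}+\frac1q\Bigr)\lesssim\delta_y\,m^{-\eta/2}.
\]
Next, the triangle inequality gives
\begin{equation}\label{eq:k2}
\kappa_j(u,x')-\kappa_j(u,x)\le d(x',x)/r_j .
\end{equation}
The left side is positive only if $d(u,x')<r_j$, which by \eqref{eq:ball} holds for $O(r_j)$ candidates $u$. So (P2) holds with $\varepsilon=O(k/n)$, since $k/n\le1/k$.

The right sides of \eqref{eq:k1} and \eqref{eq:k2} are nonnegative. Both estimates therefore remain valid if each $\kappa_j(u,\cdot)$ is replaced by its maximum with a constant depending on $u$.

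\smallskip
\emph{Step 2: choosing a radius.} Let $\Phi_j=\Phi-f_1-\dots-f_j$ on $Z$. Let $M_j$ be its maximum, attained at $z_j$, and put $\alpha_j=f_j(z_j)$. Evaluating $\Phi_{j-1}$ at $z_j$ and $\Phi_j$ at $z_{j-1}$ shows that
\[
\alpha_j\le M_{j-1}-M_j\le f_j(z_{j-1})\le\alpha_{j-1}\qquad(j\ge2).
\]
Consequently, for $j\ge3$,
\begin{equation}\label{eq:double}
f_{j-1}(z_j)\le\Phi_{j-2}(z_j)-\Phi_j(z_j)\le M_{j-2}-M_j\le2\alpha_{j-2}.
\end{equation}
The numbers $\alpha_j+T'$ are nonincreasing. They lie in $[1,T/2]$, because $1\le T'\le T/4$. By the pigeonhole principle, some $j$ with $3\le j\le J$ has
\[
\alpha_{j-2}+T'\le m^{O(1/J)}(\alpha_j+T').
\]
Fix this $j$, and put $z=z_j$ and $\tau=\alpha_j+T'$. Then \eqref{eq:double} gives $f_{j-1}(z)\lesssim\tau$.

\smallskip
\emph{Step 3: the new trap.} Define
\[
g(x)=\sum_{i<j}f_i(x)+\frac kn\sum_{u\in Q}\max\{\kappa_j(u,x),\kappa_j(u,z)\}+\frac{T'}{r_j}\,d(x,z).
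\]
The coefficient of the last term is $T'/r_j\lesssim k/m$. So this term satisfies (P2), and by Lemma~\ref{lem:rivals}(a) with $S=X$ it satisfies (P1) with error $\lesssim\delta_y(k/m+k/q)$. Step 1 covers the other terms, of which there are at most $J=m^{o(1)}$. Hence $g$ satisfies (P1) and (P2). Moreover $\Phi-g\le\Phi_j$ with equality at $z$. So $M'=M_j$, and (P3) holds.

Let $K'$ be as in Lemma~\ref{lem:penalty}, and suppose $v\in Z$ has $d(v,z)\ge3r_j$. No $u$ has both $\kappa_j(u,v)>0$ and $\kappa_j(u,z)>0$, since otherwise
\[
d(v,z)\le d(v,u)+d(u,z)<(r_j+2k)+r_j\le3r_j .
\]
Each maximum in the definition of $g(v)$ is therefore a sum, and
\[
\Phi(v)-g(v)\le\Phi_j(v)-\alpha_j-3T'<M_j-\tau .
\]
Thus every $v\in K'$ has $d(v,z)<3r_j$.

Now let $u\in K'[r_j]\subseteq Q$. By \eqref{eq:path}, $d(u,z)\le5r_j=r_{j-1}/2$, so $\kappa_{j-1}(u,z)\ge1/2$. With $n'=n\tau/k$ it follows that
\[
|K'[r_j]|\le\frac{2n}{k}\,f_{j-1}(z)\lesssim n' .
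\]
Since $n'\le r\lesssim r_j$, also $|K'[n']|\lesssim n'$. As $n'\ge k\tau$, Lemma~\ref{lem:penalty} yields an $(n\tau/k,\tau)$-trap. Finally $1\le T'\le\tau$, so Lemma~\ref{lem:first} yields an $(nT'/k,T')$-trap. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

For odd $j\le t$ put
\[
n_j=m/b^{F_{j+1}},\qquad T_j=k/b^{F_j}\ \ge\ m^{\eta/2}.
\]
We show by induction that there is an $(n_j,T_j)$-trap. For $j=1$, apply Lemma~\ref{lem:first} to the $(m,k)$-trap $s$. If $j+2\le t$, then $k^2=m/b^{F_{t-1}}\le n_j\le m/4$, and the Fibonacci recurrence gives
\[
n_jT_j/m=T_{j+2},\qquad n_jT_{j+2}/k=n_{j+2}.
\]
So Lemma~\ref{lem:second} takes us from $j$ to $j+2$. The number of steps does not depend on $m$, so the error terms keep their form.

At the end, $T_t=m^{\eta/2}$ and $n_t=b^{F_t}m^\eta=kT_t$. This contradicts Lemma~\ref{lem:end}. \qed

\section{Conclusions}\label{sec:concl}

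The table collects the worst-case numbers of withdrawals for Copeland, with a fixed priority and an odd number of voters.

\begin{center}
\begin{tabular}{l|c|c|c}
 & \ upper bound from \cite{LMPC13}\ \ & lower bound & upper bound\\ \hline
genuine NE\ \ & $(m-1)/2$ & $\lfloor\sqrt m\rfloor-2$ & \ $2\sqrt m+\log_2m+2$\\
any NE & $(m-1)/2$ & \ $m^{(3-\sqrt5)/2-o(1)}$\ \ & $m^{(3-\sqrt5)/2+o(1)}$
\end{tabular}
\end{center}

Both upper bounds are attained by robust states, which can be chosen without knowing the candidates' rankings. The lower bounds show that knowing these rankings would not improve the worst-case exponents.

The lower bound for arbitrary NE does not extend to all Condorcet-consistent rules. Consider the rule that elects the Condorcet winner if there is one, and the running candidate of highest priority otherwise. If $X$ is not an NE, then some candidate gains by leaving and thereby creates a Condorcet winner, and the resulting state is an NE. This rule can elect a candidate whom every voter ranks last, so it would be interesting to know which standard axioms force polynomially many withdrawals.

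For Copeland itself we leave two questions open. One is whether the same exponents hold for a bounded number of voters, for instance three. The other is the true size of the factor $m^{o(1)}$ in Theorem~\ref{thm:main}.

\end{document}
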